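# Statistical and Computational Limits of Byzantine-Robust Federated Conformal Prediction under Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating each class separately makes conformal prediction valid under every label shift. We determine how much of this guarantee survives when $f$ of $K$ federated clients are Byzantine. With $d$ classes, $N$ evenly spread calibration scores and $\varepsilon=f/K$, the optimal error of marginal coverage is $\sqrt{\varepsilon(d+f)/N}$, up to a logarithm. It is attained without knowing $f$, and the guarantee extends to unequal label proportions with no heterogeneity floor. In polynomial time the rate becomes $\sqrt{\varepsilon(d+f+\sqrt d\min\{f,\sqrt K\})/N}$. We give an algorithm with this rate and a matching lower bound under the bipartite planted clique conjecture. The two rates can differ by a factor $K^{1/8}$. Because marginal coverage is an expectation, the proof must bound from below the bias of arbitrary polynomial-time algorithms. The same argument answers, under the conjecture, an open question of Iverson et al. (2026) on Gaussian mean estimation.

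## 1 Introduction

Conformal prediction turns a trained classifier into prediction sets that contain the true label with a prescribed probability. Federated conformal prediction (FCP) does so with calibration data held by many clients, such as hospitals (Lu et al., 2023). Two difficulties arise together. Disease prevalence varies between hospitals and may change again at deployment, and some hospitals may report corrupted statistics.

Kang et al. (2024) introduced this Byzantine problem. Their method, Rob-FCP, discards clients whose score histograms lie far from the others, and they evaluate it on clients with unequal label proportions. For equal sample sizes, their coverage bound contains the number of malicious clients times the distance between benign histograms. This term does not decrease with more data. Their analysis also needs the number of malicious clients, or enough separation to estimate it.

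Without attacks, label shift has a standard remedy: calibrate each class separately. We ask what coverage can be certified when label shift and Byzantine clients occur together, and whether a server can compute the best calibration. The answers are the two rates

$$
R_{\rm stat}=\sqrt{\frac{\varepsilon(d+f)}{N}},\qquad
R_{\rm poly}=\sqrt{\frac{\varepsilon\big(d+f+\sqrt d\,\min\{f,\sqrt K\}\big)}{N}} .
$$

They differ because malicious clients can spread a common distortion thinly over the classes. Each of them then looks benign, and finding the coalition amounts to finding a planted clique.

**Technical contributions:**

- We give a distribution-free algorithm, Coal-FCP, that attains $R_{\rm stat}$ up to a logarithm for every fixed $\varepsilon<1/2$, without knowing $f$ (Theorem 1).
- We prove that $R_{\rm stat}$ is optimal (Theorem 2).
- We attain $R_{\rm poly}$ up to a logarithm in polynomial time (Theorem 3).
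- We prove that, under the bipartite planted clique conjecture, no polynomial-time procedure improves on $R_{\rm poly}$ by a polynomial factor (Theorem 4). This is the main result.

## 2 Preliminaries

### 2.1 Class-conditional conformal prediction

Fix $\alpha\in(0,1/2]$ and write $p=1-\alpha$. Labels lie in $[d]$, and the score $S(x,y)$ is fixed independently of the calibration data. Let $F_y$ be the distribution function of $S(X,y)$ given $Y=y$. We assume only that $F_y$ is continuous.

A *procedure* outputs thresholds $\hat q\in[-\infty,\infty]^d$ and predicts
$$\hat C(x)=\{y:S(x,y)\le \hat q_y\}.$$
Its realized coverage of class $y$ is $c_y=F_y(\hat q_y)$. If the test label has distribution $w$, the marginal coverage is $\sum_y w_y\mathbb E c_y$. When all data are benign, randomized class-conditional conformal prediction makes this exactly $p$ for every $w$ (Vovk et al., 2005).

### 2.2 Federated conformal prediction under label shift

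Client $k$ holds $n_{k,y}$ scores of class $y$, and at least one score in total. Benign scores are independent, and those of class $y$ have law $F_y$. For $A\subseteq[K]$, put
$$n_{A,y}=\sum_{k\in A}n_{k,y},\qquad N_y=n_{[K],y}\ge1,\qquad N=\sum_yN_y,\qquad \pi_y=N_y/N.$$
The design is *balanced* if every $n_{k,y}$ equals the same number $m$, so that $N=Kmd$.

The server does not know $w$. We measure the largest error of marginal coverage over moderate label shifts:
$$
\mathrm{gap}=\sup_{w:\ \chi^2(w\|\pi)\le1}\Big|\mathbb P_w\big[Y\in\hat C(X)\big]-(1-\alpha)\Big| .
$$

## 3 Coal-FCP and coverage guarantees

### 3.1 Threat model

An unknown set of at most $f$ clients is malicious, where $1\le f<K/2$. This set is fixed before the data are drawn, and $B$ denotes its complement. The counts $n_{k,y}$ are public. Malicious clients may collude, see all benign scores, and report arbitrary scores of their own.

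An *instance* consists of the laws $F_y$, the malicious set and the attack. We write $\mathrm{Gap}$ for the supremum of $\mathrm{gap}$ over instances. Procedures may read every reported score. Our lower bounds therefore cover sketching and interactive protocols, since a malicious client can run such a protocol on false scores.

Returning all labels with probability $p$, and none otherwise, has zero gap. To exclude this, call a procedure *non-degenerate* if
$$\sum_y\pi_y\,\mathbb E|c_y-p|\le\alpha/4$$
on every instance. This asks only for constant accuracy.

### 3.2 Coal-FCP algorithm

**Characterization of conformity scores.** The server sorts the reported scores of each class, breaking ties by index. For thresholds $q$, the residual of a set $A$ of clients is
$$
r_{A,y}(q)=\#\{\text{class-}y\text{ scores of }A\text{ up to }q_y\text{ in this order}\}-p\,n_{A,y}.
$$
For $T\subseteq[K]$, let $q^T_y$ be the $\lceil p\,n_{T,y}\rceil$-th smallest class-$y$ score of $T$, or $-\infty$ if there is none. Then $0\le r_{T,y}(q^T)<1$.

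**Maliciousness score of a coalition.** With the convention $0/0=0$, define
$$
M(A;q)=\sum_y\frac{r_{A,y}(q)^2}{n_{A,y}},\qquad \Lambda(j)=2d+j\log\frac{eK}{j}+2\log N .
$$
Call $T$ *consistent* if $M(A;q^T)\le9\Lambda(|A|)$ for every nonempty $A\subseteq T$. Coal-FCP finds a largest consistent set $\hat T$ by exhaustive search and outputs $q^{\hat T}$.

### 3.3 Coverage guarantee of Coal-FCP

Let $s(j)=\max_{|A|\le j}\max_y n_{A,y}/N_y$ be the largest share of a class held by $j$ clients.

**Theorem 1 (Coverage guarantee).** *If $s(2f)\le1-\kappa$ for some $\kappa>0$, then Coal-FCP satisfies*
$$
\mathrm{Gap}\le\frac{C}{\kappa^2}\sqrt{\frac{s(f)\,\big(d+f\log(eK/f)+\log N\big)}{N}}
$$
*with an absolute constant $C$. In the balanced design, $s(f)=\varepsilon$ and one may take $\kappa=1-2\varepsilon$.*

*Remark.* **(R1)** Label heterogeneity enters only through the shares $s(\cdot)$. Clients may lack classes entirely, and for fixed shares the gap vanishes as the data grow. **(R2)** The algorithm does not use $f$. With probability at least $1-2/N$, it discards no more clients than are malicious. **(R3)** Paying the one-class rate separately in each class would give $\sqrt{\varepsilon fd/N}$. Testing coalitions replaces the product $fd$ by a sum.

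*Proof sketch.* The benign set is consistent, so $\hat T$ differs from it by at most $f$ insertions and $f$ deletions. Both have small residuals. Hence the output is close in rank to the thresholds computed from benign data alone. See Appendix B.2.

### 3.4 Optimality of Coal-FCP

**Theorem 2 (Statistical lower bound).** *There are $c,C>0$, depending only on $\alpha$, such that in the balanced design every non-degenerate procedure satisfies*
$$\mathrm{Gap}\ge c\sqrt{\varepsilon d/N}.$$
*If $f\ge C\log N$, it also satisfies $\mathrm{Gap}\ge c\sqrt{\varepsilon f/N}$.*

*Remark.* **(R1)** For $\varepsilon$ bounded away from $1/2$, Theorems 1 and 2 agree within a factor $O(\log N)$. They agree within a constant when $d\ge f\log(eK/f)+\log N$. **(R2)** Our algorithms are non-degenerate once their error bounds and $d/N$ are small enough (Lemma B.2).

*Proof sketch.* Valid thresholds must follow the benign scores, so some $f$ clients carry an $\varepsilon$ share of the response. Fixing their reports turns their sampling noise into bias. The second bound is a two-point argument. See Appendix B.3.

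## 4 Calibration in polynomial time

The design is balanced throughout this section. Running time is measured in the real-number model with Gaussian sampling.

### 4.1 Filtering algorithms

Let $L=\log N$ and $\Delta=(\sqrt{Kd}+d+f)L$. The server keeps weights $\lambda_k\in[0,1]$, initially one. In each round it takes $q_y$ to be the first class-$y$ score at which $\sum_k\lambda_kr_{k,y}\ge0$, and sets $z_k=r_k(q)/\sqrt m\in\mathbb R^d$.

*Downweighting by $\tau$* multiplies each $\lambda_k$ by $1-\tau_k/\max\{\tau_l:\lambda_l>0\}$. The server uses one of three filters, with a small constant $\varepsilon_0$ and large constants $C_1,\dots,C_4$.

- **Pairwise filter** ($\varepsilon\le\varepsilon_0$, $f\le\sqrt K$ and $d\le K$). Consider the clients of weight one. If some $|z_{k,y}|$ exceeds $C_1\sqrt L$, zero the weight of a client with the largest such entry. Otherwise, if two clients have $\langle z_k,z_l\rangle>C_2\sqrt d\,L^2$, zero both weights.
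- **Spectral filter** (all other cases with $\varepsilon\le\varepsilon_0$). Let $(e,v)$ be the top eigenpair of $\sum_k\lambda_kz_kz_k^\top-Kp(1-p)I$. If $e>C_3\Delta$, order the clients by decreasing $\langle v,z_k\rangle^2$, and let $J$ be the shortest prefix of weight at least $2f$. Downweight by $\tau_k=\langle v,z_k\rangle^2\,\mathbb I[k\in J]$.
- **Coarse filter** ($\varepsilon>\varepsilon_0$). Let $(e,v)$ be the top eigenpair of $\sum_k\lambda_kz_kz_k^\top$. If $e>C_4(K+d)L$, downweight by $\tau_k=\langle v,z_k\rangle^2$.

The server outputs $q$ when its filter takes no action. Every action zeroes a weight, so there are at most $K$ actions.

**Theorem 3 (Coverage guarantee in polynomial time).** *If $f$ is known and $f\le(1-\kappa)K/2$, this procedure satisfies $\mathrm{Gap}\le C_\kappa\,R_{\rm poly}\log N$.*

*Proof sketch.* Each action removes at least as much malicious as benign weight. The thresholds change between rounds, so we control the benign residuals uniformly over thresholds. See Appendix B.4.

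### 4.2 Hardness of optimal calibration

We use the following weak form of a conjecture of Brennan and Bresler (2020, Conjecture 2.3).

**Conjecture BPC (Bipartite planted clique).** *Let $K$ and $d$ be polynomially related, and let $k_0=o(\sqrt K)$ and $l_0=o(\sqrt d)$. No randomized polynomial-time test distinguishes the following with both error probabilities tending to zero: a $K\times d$ matrix of independent fair bits, and such a matrix with a uniformly random $k_0\times l_0$ submatrix set to one.*

Fix $a>0$, and let $d,f,m$ be efficiently computable functions of $K$ with
$$K^a\le d\le K,\qquad 1\le f<K/2,\qquad m\le K^{1/a}.\tag{1}$$

**Theorem 4 (Computational lower bound).** *Assume Conjecture BPC and (1), and fix $\delta>0$. No randomized polynomial-time procedure is, for all large $K$, non-degenerate with*
$$
\mathrm{Gap}\le K^{-\delta}\sqrt{\frac{\varepsilon\sqrt d\,\min\{f,\sqrt K\}}{N}} .
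$$

*Remark.* **(R1)** Theorems 2–4 identify $R_{\rm poly}$ as the polynomial-time rate up to $K^{\delta}$. For $d>K$ the extra term is at most $d$, so Theorem 2 suffices. **(R2)** The two rates separate exactly when
$$\max\{1,f^2/K\}\ll d\ll\min\{f^2,K\}.$$
At $d=f=\sqrt K$ they are of order $N^{-1/2}$ and $K^{1/8}N^{-1/2}$. **(R3)** The hard instances have Gaussian scores, and the attack does not read the benign scores. **(R4)** The procedure may have far more variance than necessary. Thus noisy bias corrections cannot evade the bound.

The core of the proof is the next lemma. Put
$$\Gamma=\sqrt{\varepsilon\sqrt d\,\min\{f,\sqrt K\}/K}\le1 .$$
Call $x\in\mathbb R^K$ a *$t$-profile* if at most $f$ of its entries differ from $t$. For a randomized map $g:\mathbb R^{K\times d}\to\mathbb R^d$, define its *response*
$$\psi(x)=\mathbb E\,\langle g(xv^\top+Z),v\rangle ,$$
where $v$ is uniform on the unit sphere and $Z$ is an independent standard Gaussian matrix.

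**Lemma 5 (No efficient map follows the majority in expectation).** *Assume Conjecture BPC and (1), and fix $\delta>0$ and $c_0\in(0,1]$. No randomized polynomial-time $g$ with $\|g\|\le K^{O(1)}$ satisfies, for all large $K$,*
$$c_0t\le\psi(x)\le t/c_0\qquad\text{for every $t$-profile $x$ with } K^{-\delta}\Gamma\le t\le\Gamma .$$

*Proof sketch.* We turn a planted biclique into a profile whose entries sum to zero, so that every map has zero linear response to it. By hypothesis, the response of $g$ still has linear size. We run $g$ at several noise levels and combine the results so that all low-degree terms cancel. The combination is tiny under the null, but keeps its mean under the planted law. Anti-concentration turns this into a test. See Appendices B.5 and B.6.

The lemma also applies outside conformal prediction. Let $Y$ have $K$ independent rows with law $\mathcal N(\theta,I_d)$. The *empirical sensitivity* of an estimator $\hat\theta$ is
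$$\sup_\theta\mathbb E\sup_{Y'}\|\hat\theta(Y')-\hat\theta(Y)\|,$$
where $Y'$ differs from $Y$ in at most $f$ rows. Iverson et al. (2026, Remark 3.3) ask whether accurate efficient estimators can attain the statistical rate $\varepsilon+\sqrt{\varepsilon d/K}$, or whether $\varepsilon+\sqrt\varepsilon\,(d/K)^{1/4}$ is inherent.

**Corollary 6.** *Assume Conjecture BPC and (1), and fix $\delta>0$. No polynomial-time estimator with $\sup_\theta\mathbb E\|\hat\theta-\theta\|^2\le K^{O(1)}$ has empirical sensitivity at most $K^{-\delta}\Gamma$ for all large $K$. For $f\ge\sqrt K$, we have $\Gamma=\sqrt\varepsilon\,(d/K)^{1/4}$.*

## 5 Related work

**Federated conformal prediction** has been studied with benign clients by Lu et al. (2023) and Humbert et al. (2023), under label shift by Plassier et al. (2023), and with group-conditional guarantees by Wen et al. (2026). Following Kang et al. (2024), Lari et al. (2026) also protect the training stage, and Dubey et al. (2026) treat Byzantine nodes in federated retrieval. We know of no earlier minimax rate or computational lower bound for Byzantine coverage under label shift.

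**Byzantine learning and robust estimation** supply several of our tools. The term $\sqrt{\varepsilon f/N}$ is the untrusted-batch limit of Qiao and Valiant (2018), whose two-point argument we adapt; see also Jain and Orlitsky (2020). Consistent sets are a form of resilience (Steinhardt et al., 2018). The spectral and coarse filters adapt standard ones (Diakonikolas and Kane, 2023; Zhu et al., 2022).

The closest results concern Gaussian means. Chen et al. (2026) recover the uncorrupted empirical mean at the Gaussian analogues of $R_{\rm stat}$ and of our spectral rate, with low-degree evidence of a gap. Iverson et al. (2026) prove the matching statistical bound for empirical sensitivity. Related gaps occur in robust testing (Canonne et al., 2023). Those estimation bounds measure displacement on each dataset. Such displacement may average to zero, so it does not bound marginal coverage. Our lower bounds concern expectations, and Theorem 4 covers all non-degenerate polynomial-time procedures. For $f\ll\sqrt K$, the pairwise filter also improves on the spectral rate.

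**Average-case reductions.** We use the Gaussianization of Ma and Wu (2015). Mixing the rows by a centered design matrix follows the Bernoulli rotations of Brennan and Bresler (2020). Removing low-degree components and applying noise to amplify a small advantage is the idea of Nagda and Raghavendra (2025), building on Hirahara and Shimizu (2024). We add the vanishing linear response and the extrapolation step, which together turn a bias guarantee into such an advantage.

## 6 Conclusion

Under label shift, Byzantine-robust coverage needs neither a heterogeneity floor nor an estimate of the number of malicious clients. Its error must grow with the number of classes. Under Conjecture BPC, there is an explicit range of parameters in which the best achievable coverage cannot be reached in polynomial time.

## A Limitations and future works

Theorems 1–3 are unconditional. Theorem 4, Lemma 5 and Corollary 6 assume the bipartite planted clique conjecture, and we do not derive them from the ordinary one.

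We assume exact label shift, public class counts and threshold prediction sets. The lower bounds and the polynomial-time algorithm are proved for balanced designs, and that algorithm uses $f$. The logarithmic factors are not optimized. Overlapping groups and private versions of the algorithms are left open.

## B Omitted proofs

We write $\lesssim$ for inequality up to a constant, and $\|\cdot\|$ for the Euclidean or operator norm. We use four standard results.

- **DKW** (Massart, 1990). For $\nu$ independent uniforms, $D=\sup_u|\#\{i:U_i\le u\}-\nu u|$ satisfies $\mathbb P[D>x\sqrt\nu]\le2e^{-2x^2}$. Hence $\mathbb Ee^{D^2/\nu}\le3$.
- **Bernstein** (Vershynin, 2018). A sum of $\nu$ independent variables of subexponential norm at most $b$ deviates from its mean by more than $Cb(\sqrt{\nu x}+x)$ with probability at most $2e^{-x}$.
- **Matrix Hoeffding** (Tropp, 2012). A sum of $h$ independent centered $K\times K$ matrices of norm at most one has norm above $x$ with probability at most $2Ke^{-x^2/(8h)}$.
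- **Carbery–Wright** (2001). A nonzero polynomial $P$ of degree at most $D$ in standard Gaussians satisfies $\mathbb P[|P|\le x\|P\|_{L^2}]\le CDx^{1/D}$.

### B.1 From ranks to coverage

Write $\beta=\mathbb Ec-p\mathbf 1$, and define
$$\|x\|_\pi^2=\sum_y\pi_yx_y^2,\qquad \|x\|_*^2=\sum_yx_y^2/N_y .$$

**Lemma B.1.** *We have $\|\beta\|_\pi/5\le\mathrm{gap}\le\sqrt2\,\|\beta\|_\pi$.*

*Proof.* Cauchy–Schwarz gives $|\langle w,\beta\rangle|\le\sqrt{1+\chi^2(w\|\pi)}\,\|\beta\|_\pi$.

For the other direction, assume by symmetry that $b:=\|\beta_+\|_\pi\ge\|\beta\|_\pi/\sqrt2>0$. Put $w_y=\pi_y(1+\beta_{y,+}/b)/\zeta$, where $\zeta\in[1,2]$ normalizes $w$. Then $\chi^2(w\|\pi)\le1$ and
$$b=\zeta\langle w,\beta\rangle-\langle\pi,\beta\rangle\le3\,\mathrm{gap}.\qquad\blacksquare$$

The *level* of a benign class-$y$ score $S$ is $F_y(S)$. Levels are independent uniforms. Any thresholds $q$ count exactly the benign scores whose levels are at most $u_y$, for some *level vector* $u\in[0,1]^d$.

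**Lemma B.2.** *Suppose that $n_{B,y}\ge\kappa N_y$ for all $y$, and that $\|r_B(\hat q)\|_*\le R$ with probability at least $1-\eta$. Then*
$$\|\beta\|_\pi\lesssim\frac{R+\sqrt{d\,s(1)}}{\kappa\sqrt N}+\eta .$$
*The same bound, plus $\sqrt{d/(\kappa N)}$, holds for $\mathbb E\|c-p\mathbf 1\|_\pi$.*

*Proof.* Fix $y$ and let $\nu=n_{B,y}$. Let $U_1<\dots<U_\nu$ be the benign levels, with $U_0=0$ and $U_{\nu+1}=1$. Put $j_0=\lceil p\nu\rceil$ and $c^\circ_y=U_{j_0}$. Then $|\mathbb Ec^\circ_y-p|\le1/\nu$ and $\operatorname{Var}c_y^\circ\le1/\nu$. Define
$$V_y=\max_i\big[(\nu+1)|U_i-U_{j_0}|-2|i-j_0|\big]\ge0 .$$

If $|i-j_0|=l\ge1$, the spacing $|U_i-U_{j_0}|$ has law $\mathrm{Beta}(l,\nu+1-l)$. It exceeds $b=(2l+x)/(\nu+1)\le 1$ with probability at most
$$\mathbb P[\mathrm{Bin}(\nu+1,b)\le l]\le e^{-(2l+x)/8}.$$
Summing over $i$ gives $\mathbb P[V_y>x]\le8e^{-x/8}$, so $\mathbb EV_y^2\lesssim1$.

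The threshold $\hat q_y$ counts $j=p\nu+r_{B,y}(\hat q)$ benign scores. Hence $c_y\in[U_j,U_{j+1}]$, and
$$|c_y-c_y^\circ|\le\frac{2|r_{B,y}(\hat q)|+2+V_y}{\kappa N_y}.$$
Take $\|\cdot\|_\pi$ and expectations, using $1/N_y\le s(1)$. On the failure event use $\|c-c^\circ\|_\pi\le1$. $\blacksquare$

### B.2 Proof of Theorem 1

**Part (a): concentration for benign coalitions.** For $A\subseteq B$, let $D_{A,y}$ be the DKW deviation of the class-$y$ levels of $A$. The classes are independent, so
$$\mathbb P\Big[\sum_yD_{A,y}^2/n_{A,y}>x\Big]\le3^de^{-x}.$$
There are at most $(eK/j)^j$ sets of size $j$, and $K\le N$. Thus, with probability at least $1-2/N$, this sum is at most $\Lambda(|A|)$ for every nonempty $A\subseteq B$, and at most $\Lambda(1)$ for $A=B$. We work on this event.

For any $q$, the residual $r_{A,y}$ is within $D_{A,y}$ of $n_{A,y}(u_y-p)$. Since $\Lambda$ is increasing,
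$$g_{A,y}:=r_{A,y}-\frac{n_{A,y}}{n_{B,y}}\,r_{B,y}\quad\text{satisfies}\quad\sum_y\frac{g_{A,y}^2}{n_{A,y}}\le4\Lambda(|A|).\tag{2}$$
At $q^B$ we have $0\le r_{B,y}<1$, so
$$\sqrt{M(A;q^B)}\le\sqrt d+2\sqrt{\Lambda(|A|)}\le3\sqrt{\Lambda(|A|)}.$$
Thus $B$ is consistent, and $|\hat T|\ge|B|$.

**Part (b): the selected thresholds.** Let $A_1=\hat T\setminus B$ and $A_2=B\setminus\hat T$, so that $|A_2|\le|A_1|\le f$. At $\hat q$, the identity $r_B=r_{\hat T}-r_{A_1}+r_{A_2}$ becomes
$$\frac{n_{\hat T\cap B,y}}{n_{B,y}}\;r_{B,y}=r_{\hat T,y}-r_{A_1,y}+g_{A_2,y}.$$
At most $2f$ clients lie outside $\hat T\cap B$, so the coefficient on the left is at least $\kappa$.

On the right, $\|r_{\hat T}\|_*^2\le d\,s(f)$. Consistency gives $\|r_{A_1}\|_*^2\le9s(f)\Lambda(f)$, and (2) gives $\|g_{A_2}\|_*^2\le4s(f)\Lambda(f)$. Therefore
$$\|r_B(\hat q)\|_*\le6\sqrt{s(f)\Lambda(f)}/\kappa .$$
Apply Lemmas B.2 and B.1. The failure probability is absorbed because $s(f)\ge1/N$. $\blacksquare$

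### B.3 Proof of Theorem 2

Let $\eta=5\,\mathrm{Gap}$, so that $\|\beta\|\le\eta\sqrt d$ on every instance. Take $F_y=\mathcal N(\theta_y,1)$, and write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

Call class $y$ *good* if $|c_y-p|\le\alpha/2$. By non-degeneracy and Markov's inequality, the expected number of good classes is at least $d/2$. There is a constant $\varphi_0=\varphi_0(\alpha)>0$ such that, for a good class,
$$\varphi\ge\varphi_0\quad\text{on }[\hat q_y-\theta_y-1,\ \hat q_y-\theta_y+1].\tag{3}$$

**Part (a): the term $\sqrt{\varepsilon d/N}$.** Let all clients be benign, and write $\beta(\theta)$ for the resulting bias. Let $Z_{A,y}$ be the sum of $S-\theta_y$ over the class-$y$ scores $S$ of $A$. Differentiating the Gaussian density gives
$$\operatorname{div}\beta(\theta)=\mathbb E\langle c-p\mathbf 1,Z_{[K]}\rangle-\sum_y\mathbb E\varphi(\hat q_y-\theta_y).$$
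For $\theta\sim\mathcal N(0,\sigma^2I)$, integration by parts gives
$$|\mathbb E\operatorname{div}\beta|=\sigma^{-2}|\mathbb E\langle\theta,\beta\rangle|\le d/\sigma .$$
Taking $\sigma$ large, we find $\theta$ with $\operatorname{div}\beta(\theta)\ge-\varphi_0d/4$. By (3), $\mathbb E\langle c-p\mathbf 1,Z_{[K]}\rangle\ge\varphi_0d/4$ at this $\theta$. Averaging over sets of size $f$ gives a set $A$ with
$$\mathbb E\langle c-p\mathbf 1,Z_A\rangle\ge\varepsilon\varphi_0d/4 .$$

Conditioning on the scores of $A$ produces an instance in which $A$ is malicious and reports those fixed scores. The left side is therefore at most $\eta\sqrt d\,\mathbb E\|Z_A\|\le\eta d\sqrt{fm}$. Hence $\eta\ge(\varphi_0/4)\sqrt{\varepsilon d/N}$.

**Part (b): the term $\sqrt{\varepsilon f/N}$.** Put
$$\gamma=\frac{\varepsilon}{4\sqrt{md}}=\frac14\sqrt{\varepsilon f/N}.$$
Let $P_0$ and $P_1$ be the laws of one client's data for $\theta=0$ and $\theta=\gamma\mathbf 1$. Their total variation distance $b$ is at most $\varepsilon/8$. For $i=0,1$, the law $Q=\max(P_0,P_1)/(1+b)$ can be written as $(1-b')P_i+b'Q_i$, with $b'=b/(1+b)$.

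In world $i$, make each client malicious independently with probability $b'$, and let it report from $Q_i$. The reports have law $Q^{\otimes K}$ in both worlds. More than $f$ clients are malicious with probability at most $(e/8)^f\le2^{-f}$.

Consequently, the averages over $y$ of $\mathbb E\Phi(\hat q_y)$ and of $\mathbb E\Phi(\hat q_y-\gamma)$ are both within $\eta+2^{-f}$ of $p$. By (3), they differ by at least $\gamma\varphi_0/4$. Since $\gamma\ge1/(4N)$, the claim follows when $f\ge C\log N$. $\blacksquare$

### B.4 Proof of Theorem 3

We may assume that $|B|=K-f$, by regarding some benign clients as malicious. Since $\|r_B\|_*=\|\sum_Bz_k\|/\sqrt K$, Lemmas B.1 and B.2 reduce the theorem to showing that, with probability $1-O(1/N)$, the output satisfies
$$\Big\|\sum_Bz_k\Big\|^2\lesssim L^2f\big(d+f+\sqrt d\min\{f,\sqrt K\}\big).\tag{4}$$

**Part (a): concentration.** At a level vector $u$, write the benign vectors as $z_k=\mu+\xi_k$, where $\mu=\sqrt m\,(u-p\mathbf 1)$. For fixed $u$, the $\xi_k$ are independent and centered, with covariance $\operatorname{diag}(u_y(1-u_y))$. By Hoeffding's lemma they are subgaussian with variance proxy $1/4$.

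With probability at least $1-N^{-2}$, no two levels are within $N^{-4}$ of each other. Every $q$ then has a level vector on the grid of mesh $N^{-4}$, and we always use such a vector. With probability $1-O(1/N)$, the following hold at every grid point:

- **(E1)** $\|\sum_B\xi_k\xi_k^\top-|B|\operatorname{diag}(u_y(1-u_y))\|\lesssim\Delta$.
- **(E2)** $\|\sum_B\omega_k\xi_k\xi_k^\top\|\lesssim\Delta$ and $\|\sum_B\omega_k\xi_k\|\lesssim\sqrt{f\Delta}$, for all $\omega\in[0,1]^B$ with sum at most $3f$.
- **(E3)** $|\xi_{k,y}|\lesssim\sqrt L$ for all $k\in B$ and all $y$, and $|\sum_B\xi_{k,y}|\lesssim\sqrt{KL}$ for all $y$.

For (E1), apply Bernstein to $\sum_B\langle v,\xi_k\rangle^2$ with $x=CdL$. Take a union bound over the grid and a $1/4$-net of the sphere. For (E2), do the same for every set of at most $3f$ clients, with $x=C(d+f)L$, and then use convexity and Cauchy–Schwarz. DKW gives (E3).

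By construction, every coordinate of $\sum_k\lambda_kz_k$ lies in $[0,1)$. We show that each filter preserves the invariant
$$\sum_B(1-\lambda_k)\le\sum_{B^c}(1-\lambda_k)\le f.\tag{5}$$
For downweighting, it suffices to check that $\sum_B\lambda_k\tau_k\le\sum_{B^c}\lambda_k\tau_k$.

**Part (b): the spectral filter.** Let $\Sigma=\sum_{B^c}\lambda_kz_kz_k^\top$ and $\sigma=\|\Sigma\|$, so that $\|\sum_{B^c}\lambda_kz_k\|\le\sqrt{f\sigma}$. We have
$$\Big(\sum_B\lambda_k\Big)\mu=\sum_k\lambda_kz_k-\sum_{B^c}\lambda_kz_k-\sum_B\xi_k+\sum_B(1-\lambda_k)\xi_k,\tag{6}$$
and $\sum_B\lambda_k\ge K/2$. Hence $K\|\mu\|\lesssim\sqrt{f\sigma}+\sqrt{KdL}+\sqrt{f\Delta}$, which gives
$$K\|\mu\|\lesssim\sqrt{f\sigma}+\Delta,\qquad K\|\mu\|^2\lesssim\varepsilon\sigma+\Delta.\tag{7}$$

Expand $z_kz_k^\top$ for $k\in B$. Use (E1), (E2), (7) and the two bounds
$$\Big\|\sum_B\lambda_k\xi_k\Big\|^2\lesssim K\Delta,\qquad |u_y(1-u_y)-p(1-p)|\le\|\mu\|.$$
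For small $\varepsilon_0$, this yields
$$\Big\|\sum_B\lambda_kz_kz_k^\top-Kp(1-p)I\Big\|\le C\big(\Delta+\varepsilon\sigma+\sqrt{f\sigma}\big)\le C'\Delta+\sigma/8 .$$
Therefore
$$7\sigma/8-C'\Delta\le e\le v^\top\Sigma v+\sigma/8+C'\Delta .\tag{8}$$

Suppose that $e>C_3\Delta$, with $C_3$ large. Then (8) makes $\sigma/\Delta$ large and gives $v^\top\Sigma v\ge\sigma/2$. The prefix $J$ has weight at most $3f$, so (E2) and (7) give
$$b:=\sum_B\lambda_k\tau_k\le C\Delta+6f\|\mu\|^2\le\sigma/8 .$$
The set $J\cap B$ has weight at least $f$. Thus every client outside $J$ has $\langle v,z_k\rangle^2\le b/f$. It follows that $\sum_{B^c}\lambda_k\tau_k\ge\sigma/2-b>b$, which preserves (5).

At termination, (8) gives $\sigma\lesssim\Delta$. Each term on the right of
$$\sum_Bz_k=\sum_k\lambda_kz_k-\sum_{B^c}\lambda_kz_k+\sum_B(1-\lambda_k)(\mu+\xi_k)$$
then has norm $O(\sqrt{f\Delta})$. This proves (4), because here $f>\sqrt K$ or $d>K$.

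**Part (c): the pairwise filter.** Let $T$ be the set of clients of weight one, and let $z_*=\max_{k\in T,\,y}|z_{k,y}|$. Read (6) coordinatewise. By (E3) and $f\le\sqrt K$,
$$\|\mu\|_\infty\le2\varepsilon z_*+C\sqrt{L/K}.$$
If $z_*>C_1\sqrt L$, all benign entries have absolute value below $z_*$, so the removed client is malicious. Otherwise $\|\mu\|_\infty\le\mu_0:=C''\sqrt{L/K}$.

For distinct $k,l\in B$, let $G_y$ be the supremum of $z_{k,y}z_{l,y}$ over the window $\sqrt m\,|u_y-p|\le\mu_0$. At $u_y=p$, the variable $z_{k,y}$ is centered and has mean absolute value at most $1/2$. Within the window it changes by at most the number of client $k$'s levels there, divided by $\sqrt m$. This quantity has mean at most $2\mu_0$. Independence of the two clients gives
$$\mathbb EG_y\le2\mu_0+4\mu_0^2 .$$

The $G_y$ are independent, and by DKW their subexponential norms are $O((1+\mu_0)^2)=O(L)$. Apply Bernstein and a union bound over pairs, and use $d\le K$. With probability $1-O(1/N)$, every benign pair satisfies
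$$\sum_yG_y\le d(2\mu_0+4\mu_0^2)+CL\big(\sqrt{dL}+L\big)\le C_2\sqrt d\,L^2 .$$
Hence each removed pair contains a malicious client, which preserves (5).

At termination, let $A$ be $T\setminus B$ or $B\setminus T$. It has at most $f$ members. Their entries are $O(\sqrt L)$, and their pairwise inner products are at most $C_2\sqrt dL^2$. Thus
$$\Big\|\sum_Az_k\Big\|^2\lesssim fdL+f^2\sqrt d\,L^2 .$$
Together with $\|\sum_Tz_k\|\le\sqrt d$, this proves (4).

**Part (d): the coarse filter.** Constants may now depend on $\kappa$. Let $\lambda_B$ and $\lambda_M$ be the total benign and malicious weights. By (5), $\lambda_B-\lambda_M\ge K-2f\ge\max\{1,\kappa K\}$, so $\lambda_M\le(1-\kappa)\lambda_B$. By (E1),
$$\Big\|\sum_B\xi_k\xi_k^\top\Big\|\le V:=C(K+d)L .$$

Split $e=e_B+e_M$ into its benign and malicious contributions. The benign weighted sum of squares about the mean is at most $V$. Also $|\sum_B\lambda_k\langle v,z_k\rangle|\le\sqrt d+\sqrt{\lambda_Me_M}$. Therefore
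$$e_B\le V+\frac{(\sqrt d+\sqrt{\lambda_Me_M})^2}{\lambda_B}\le C_\kappa V+(1-\kappa/2)\,e_M .$$
For large $C_4$, the condition $e>C_4(K+d)L$ forces $e_B\le e_M$, which preserves (5).

At termination,
$$\lambda_B\|\mu\|\le\Big\|\sum_B\lambda_kz_k\Big\|+\Big\|\sum_B\lambda_k\xi_k\Big\|\le\sqrt{Ke}+\sqrt{KV}.$$
Hence $\|\sum_Bz_k\|^2\lesssim KV$. This proves (4), since $f>\varepsilon_0K$. $\blacksquare$

### B.5 Proof of Lemma 5

Suppose that such a map $g$ exists. Put
$$\rho=K^{-\delta/4},\qquad k_0=\lceil\rho\min\{f,\sqrt K\}\rceil,\qquad l_0=\lceil\rho\sqrt d\rceil,\qquad h=\lfloor f/k_0\rfloor .$$
Then $k_0=o(\sqrt K)$, $l_0=o(\sqrt d)$ and $f/2\le hk_0\le f$. We construct a test that contradicts Conjecture BPC.

**Part (a): Gaussianization.** Let $\tau=1/\log K$. Replace each one in the input by a draw from $\mathcal N(\tau,1)$. Replace each zero by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\tau))_+$, using rejection sampling.

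The expression in parentheses is negative only for $x>(\log2)/\tau$, so its negative part has mass $K^{-\omega(1)}$. Up to total variation $o(1)$, the resulting matrix $X$ is $Z$ under the null, and $\Theta+Z$ under the planted law. Here
$$\Theta=\tau\,\mathbf 1_{I_0}\mathbf 1_{V_0}^\top,$$
and $I_0,V_0$ are the planted rows and columns. We condition on them and write $v_0=\mathbf 1_{V_0}/\sqrt{l_0}$.

**Part (b): a coalition with no linear trace.** Let $A$ be a sum of $h$ permutation matrices such that
$$\|A-(h/K)\mathbf 1\mathbf 1^\top\|\le\gamma:=C\sqrt{h\log K}.$$
By matrix Hoeffding, independent uniform permutations work with probability $1-o(1)$. Fix such an $A$.

For a uniform permutation matrix $\Pi$, put
$$W=\gamma^{-1}\,\Pi\big((h/K)\mathbf 1\mathbf 1^\top-A\big).$$
Then $\|W\|\le1$ and $\mathbb EW=0$. All but at most $hk_0\le f$ entries of $W\mathbf 1_{I_0}$ equal $hk_0/(K\gamma)$.

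Let $O$ be a Haar orthogonal $d\times d$ matrix and $Z'$ a standard Gaussian matrix, independent of each other and of $W$. Define
$$\bar g(X)=\mathbb E\Big[O^\top g\Big(\big(WX+(I-WW^\top)^{1/2}Z'\big)O^\top\Big)\Big],$$
where the expectation is over $W,O,Z'$ and the coins of $g$. Let $G(Y)=\mathbb Eg(Y+Z)$, which is smooth with bounded derivatives. For every fixed matrix $E$,
$$\mathbb E\bar g(E+Z)=\mathbb E\big[O^\top G(WEO^\top)\big].\tag{9}$$
At $E=0$ this vanishes, because $\mathbb EO=0$. Its derivative at $E=0$ is linear in $W$ and vanishes as well. Thus **$\bar g$ has no Hermite component of degree zero or one.**

Now take $E=s\Theta$ in (9). Since $Ov_0$ is uniform on the sphere,
$$\mathbb E\langle\bar g(s\Theta+Z),v_0\rangle=\mathbb E\,\psi\big(s\tau\sqrt{l_0}\,W\mathbf 1_{I_0}\big).$$
The argument of $\psi$ is an $(st_0)$-profile, where $t_0=\tau\sqrt{l_0}\,hk_0/(K\gamma)$. Our choices give, for large $K$,
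$$\frac{\rho\,\Gamma}{\log^{3/2}K}\lesssim t_0\le\Gamma .$$
Hence, whenever $s$ is a fixed positive constant times $\rho$, the hypothesis gives
$$c_0t_0\le s^{-1}\,\mathbb E\langle\bar g(s\Theta+Z),v_0\rangle\le t_0/c_0 .\tag{10}$$

**Part (c): cancelling the low degrees.** Choose a constant $b$ with $\|g\|\le K^b$ and $t_0\ge K^{-b}$. Then choose a constant integer $D$ with $\rho^D\le K^{-2b-3}$. For $\omega\in(0,1)$ and $0\le j\le D$, set
$$s_j=\rho\,\omega^j,\qquad a_j=\prod_{0\le i\le D,\ i\ne j}\frac1{1-\omega^{j-i}} .$$
The $a_j$ are the Lagrange weights for extrapolation to zero. Therefore
$$\sum_ja_j=1,\qquad \sum_ja_js_j^i=0\quad(1\le i\le D).$$
For $j<D$, the weight $a_j$ tends to zero with $\omega$. Fix a constant $\omega$ such that $\sum_{j<D}|a_j|\le c_0^2/4$. Then $a_D\ge3/4$ and $\sum_j|a_j|\le2$.

The noise operator $T_s\bar g(X)=\mathbb E\bar g(sX+\sqrt{1-s^2}\,Z')$ multiplies the Hermite component of degree $i$ by $s^i$. Our statistic is
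$$H(X)=\sum_{j=0}^D\frac{a_j}{s_j}\,T_{s_j}\bar g(X).$$

**Part (d): the null law.** The statistic $H$ multiplies the degree-$i$ component of $\bar g$ by $\sum_ja_js_j^{i-1}$. Degrees zero and one are absent. The multiplier is zero for $2\le i\le D+1$, and at most $2\rho^D$ in absolute value for larger $i$. Hence
$$\big(\mathbb E\|H(Z)\|^2\big)^{1/2}\le2\rho^DK^b\le2K^{-b-3}.$$
Thus $\|H(X)\|\le K^{-b-2}$ with probability $1-o(1)$.

**Part (e): the planted law.** Consider the scalar function
$$Q(Z)=\langle H(\Theta+Z),v_0\rangle=\sum_j\frac{a_j}{s_j}\,T_{s_j}g_j(Z),\qquad g_j(Z)=\langle\bar g(s_j\Theta+Z),v_0\rangle .$$
By (10),
$$\mathbb EQ\ge\tfrac34c_0t_0-\tfrac14c_0t_0\ge\tfrac12c_0K^{-b}.$$

Let $P$ be the part of $Q$ of Hermite degree at most $D$. Since $|g_j|\le K^b$,
$$\|Q-P\|_{L^2}\le\sum_j|a_j|\,s_j^D\,K^b\le2K^{-b-3}.$$
Also $\|P\|_{L^2}\ge\mathbb EP=\mathbb EQ$. Carbery–Wright gives
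$$\mathbb P\big[|P|\le2K^{-b-1}\big]=O(K^{-1/D}).$$
Thus $\|H(X)\|\ge K^{-b-1}$ with probability $1-o(1)$.

**Part (f): the test.** The vector $H(X)$ is the mean of a random vector that can be sampled from $X$ in polynomial time and has polynomially bounded norm. The sampling does not use $I_0$ or $V_0$. Averaging polynomially many samples estimates $H(X)$ within $K^{-b-2}$, with probability $1-o(1)$.

Declare the input planted if the estimate has norm above $K^{-b-1}/2$. By parts (d) and (e), both error probabilities tend to zero. This contradicts Conjecture BPC. $\blacksquare$

### B.6 Proofs of Theorem 4 and Corollary 6

**Proof of Theorem 4.** Suppose that such a procedure exists. Given $Y\in\mathbb R^{K\times d}$, give client $k$ the class-$y$ scores
$$Y_{k,y}/\sqrt m+G_{k,y,i}-\bar G_{k,y}\qquad(1\le i\le m),$$
where the $G_{k,y,i}$ are independent standard normals with average $\bar G_{k,y}$. Run the procedure and output $g_y(Y)=\sqrt m\,(\Phi(\hat q_y)-p)$. This map runs in polynomial time and has polynomially bounded norm.

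Let $Y=xv^\top+Z$ for a $t$-profile $x$ with $K^{-\delta/2}\Gamma\le t\le\Gamma$. Given $v$, the clients with $x_k=t$ hold independent $\mathcal N(\theta_y,1)$ scores, where $\theta=tv/\sqrt m$. At most $f$ other clients remain, so this is an instance.

By the mean value theorem,
$$\Phi(\hat q_y)-p=(c_y-p)+\theta_y\varphi_y,\qquad 0\le\varphi_y\le\tfrac12 .$$
Since $|\theta_y|\le1$, (3) gives $\varphi_y\ge\varphi_0$ for good classes. Therefore
$$\psi(x)=\sqrt m\;\mathbb E\langle\beta,v\rangle+t\,\mathbb E\sum_yv_y^2\varphi_y ,$$
where $\beta$ is the bias given $v$. By Lemma B.1, the first term has absolute value at most
$$5\sqrt{md}\;\mathrm{Gap}\le5K^{-\delta}\Gamma=o(t).$$

The second term is at most $t/2$. For a lower bound, choose an absolute constant $c_1>0$ with $\mathbb P[v_y^2<c_1/d]\le1/4$. In expectation, at least $d/2$ classes are good, so at least $d/4$ are good and have $v_y^2\ge c_1/d$. The second term is therefore at least $c_1\varphi_0t/4$.

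This contradicts Lemma 5, applied with $\delta/2$. $\blacksquare$

**Proof of Corollary 6.** Suppose that such an estimator exists, with mean squared error at most $K^{2b}$ for some $b>0$. Its bias $\beta(\theta)=\mathbb E_\theta\hat\theta-\theta$ has norm at most $K^b$. Draw $\zeta\sim\mathcal N(0,K^{2b+2}I)$ and put
$$g_0(Y)=\hat\theta(Y+\mathbf 1\zeta^\top)-\zeta .$$
Let $g$ be the projection of $g_0$ onto the ball of radius $K^{b'}$, for a large constant $b'$.

Let $K^{-\delta/2}\Gamma\le t\le\Gamma$, and first take $x=t\mathbf 1$. Given $v$, the mean of $g_0$ is $tv+\mathbb E\beta(tv+\zeta)$. The laws of $tv+\zeta$ and $\zeta$ are within $tK^{-b-1}$ in total variation. Hence
$$\mathbb E\beta(tv+\zeta)=\mathbb E\beta(\zeta)+o(t).$$
The constant vector $\mathbb E\beta(\zeta)$ contributes nothing to $\psi$, because $\mathbb Ev=0$. The projection changes the mean by at most $K^{-b'}\mathbb E\|g_0\|^2=o(t)$. Thus $\psi(t\mathbf 1)=(1+o(1))t$.

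Passing to any other $t$-profile changes at most $f$ rows. Since projection is a contraction, this changes $\psi$ by at most the empirical sensitivity, which is $o(t)$. This contradicts Lemma 5, applied with $\delta/2$. $\blacksquare$
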